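\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{\sc Who Hears How Much: Private Cheap Talk in Complete Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pure-strategy equilibria of a game in which $n$ players with independent uniform types exchange cheap-talk messages and then coordinate under quadratic losses. Bhowmik, Ghosh, Kundu and Saha (2026) count the intervals that a player can communicate publicly in a complete network. When biases differ by order $\eps$, their count is generically of order $\eps^{-1/2}$. We treat private messages in the complete network with a common coordination weight. As biases converge along a generic direction, the maximum number of intervals on a link is asymptotic to an explicit constant times $\eps^{-(1-2^{1-n})}$. Along the remaining directions it is of order $\eps^{-1}$ or infinite. For generic directions we also find the best order of precision available to the $k$-th least informed receiver, and one equilibrium attains it for every $k$. Finally, we extend the exact public count to arbitrary coordination weights and to every network without isolated players.
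\end{abstract}

\section{Introduction}\label{sec:intro}

A project leader who has to keep several colleagues in step can brief them in one meeting or write to each of them separately. Separate briefings let her tell different stories to different people, which should make her harder to believe. However, she must afterwards take a single decision that fits all of theirs, so inconsistent stories are costly to her. This paper asks how much she can credibly say in private.

Crawford and Sobel (1982) show that a biased sender reveals only the interval in which her type lies. In their uniform-quadratic example, a bias of size $\eps$ permits of the order of $\eps^{-1/2}$ intervals. Dilm\'e (2022) studies small biases in more general one-receiver games. Farrell and Gibbons (1989) and Goltsman and Pavlov (2011) compare public and private messages to receivers whose decisions do not interact, so that each private conversation is a separate one-receiver game. Hagenbach and Koessler (2010) introduce coordination. With binary types, they show that a sender's credibility towards one receiver depends on whom else she informs.

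The closest paper is Bhowmik, Ghosh, Kundu and Saha (2026), whose model we use. Their Theorem~5.1 gives the maximum number of intervals in a complete network with uniform types, unit coordination weights and \emph{public} messages. Messages in their baseline model are private, but their partition results, including those for the three-player star, have each player send a single message. Two other recent papers are related. Pin (2026) shows, for unbiased players with Gaussian signals, that private messages can be fully revealing on all links exactly when every component is a clique. Munif et al.\ (2026) reduce a broadcast game on a network to scalar cheap-talk games. Neither counts intervals under private messages.

We begin by separating the game into one problem for each sender. Under public communication, this extends the formula of Bhowmik et al.\ to arbitrary coordination weights and to every network without isolated players (Theorem~\ref{thm:public}). This step is short and is similar in spirit to the reduction of Munif et al.

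Our main result, Theorem~\ref{thm:main}, concerns pure-strategy equilibria with \emph{private} messages in the complete network, with uniform types and a common coordination weight. Let the biases be $\bar b+\eps v_i$. For generic $v$, the maximum number of intervals on a link is
\[
(A+o(1))\,\eps^{-(1-2^{1-n})}\qquad\text{as }\eps\to0,
\]
where $A>0$ is given in closed form. The exponent is $3/4$ with three players and $7/8$ with four, while the public exponent stays at $1/2$. We also determine the order of the count for every other $v$. For generic $v$, Theorem~\ref{thm:ladder} shows that the partition of the $k$-th least informed receiver leaves a residual variance of order at least $\eps^{2-2^{1-k}}$, and that one equilibrium attains all these bounds.

The equilibria that attain these rates give the receivers nested partitions. In a Crawford--Sobel equilibrium, successive intervals must grow by a fixed amount, and this limits their number. In our equilibria the growth starts afresh at each cutoff of a less informed receiver. An interval of length $\ell$ can then be divided into intervals of length about $\sqrt{\ell\eps}$, and each additional receiver permits one more division. Refining a coarse report by private messages is an idea of Goltsman and Pavlov (2011), who send the coarse report through a public channel. Here there is no public channel. The reports are kept consistent by the disciplining effect of coordination found by Hagenbach and Koessler (2010). The matching upper bound covers all pure-strategy equilibria, nested or not.

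Section~\ref{sec:model} presents the model, and Section~\ref{sec:centrality} recalls the role of centrality. Section~\ref{sec:eq} characterises actions, and Section~\ref{sec:messages} characterises messages. Section~\ref{sec:conclusion} concludes. The nested equilibria are constructed in the Appendix.

\section{The Model}\label{sec:model}

The players $N=\{1,\dots,n\}$, $n\ge2$, are the nodes of an undirected network. Player $i$ has neighbours $N_i$ and degree $n_i=|N_i|\ge1$. She privately observes a type $k_i$. Throughout, types are independent and uniform on $[0,1]$, and the state is $\theta=\sum_ik_i$.

\subsection{Communication Game}

There is one round of simultaneous, costless messages, each chosen from $[0,1]$. Under \emph{public communication}, each player sends one message that all players observe. Under \emph{private communication}, player $i$ sends a separate message to each $j\in N_i$, which only $i$ and $j$ observe.

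\subsection{Coordination Game}

The players then choose actions $a_i\in\mathbb R$, and player $i$ receives
\[
u_i=-(a_i-\theta-b_i)^2-\sigma_i\sum_{j\in N_i}(a_i-a_j)^2 .
\]
Here $b_i\in\mathbb R$ is her bias and $\sigma_i>0$ is her coordination weight.

\section{Centrality and Biases}\label{sec:centrality}

Biases affect actions through the solution $B=(B_i)_{i\in N}$ of the strictly diagonally dominant system
\begin{equation}\label{eq:B}
B_i+\sigma_i\sum_{j\in N_i}(B_i-B_j)=b_i,\qquad i\in N.
\end{equation}
Thus $B_i$ is the average of all biases under the degree-discounted Bonacich weights of Bhowmik et al.\ (2026, Section~3). In a complete network with common weight $\sigma$, the system reads $(1+\sigma n)B_i=b_i+\sigma\sum_lB_l$. Hence
\begin{equation}\label{eq:Bcomplete}
B_i-B_j=\frac{b_i-b_j}{1+\sigma n}.
\end{equation}

\section{Equilibrium}\label{sec:eq}

An \emph{equilibrium} is a perfect Bayesian equilibrium in pure measurable strategies with finite expected losses, as in Bhowmik et al.\ (2026, Definition~4.1). In particular, a deviating player may change several messages at once and then adjust her own action.

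\subsection{Characterisation of Equilibrium Actions}

Fix the communication strategies. Let $\mathcal F^i_j$ be the $\sigma$-algebra generated by the message that $j$ receives from $i$, which is trivial if there is none. Let $\mathcal F^i_i$ be generated by $k_i$. For $y\in\mathbb R^{N_i}$, define
\begin{equation}\label{eq:Li}
L_i(t,y):=\min_{x\in\mathbb R}\Big\{(x+B_i-t-b_i)^2+\sigma_i\sum_{j\in N_i}(x+B_i-y_j-B_j)^2\Big\}.
\end{equation}
By \eqref{eq:B}, the minimiser is $x=(t+\sigma_i\sum_jy_j)/(1+\sigma_in_i)$.

\begin{proposition}\label{prop:actions}
The following statements hold in every network.
\begin{enumerate}
\item[\emph{(i)}] The continuation actions are almost surely $a_j=B_j+\sum_{i}x^i_j(k_i)$, where $(x^i_j)_{j\in N}$ is the unique square-integrable solution of
\begin{equation}\label{eq:system}
(1+\sigma_jn_j)\,x^i_j=\E\Big[k_i+\sigma_j\sum_{l\in N_j}x^i_l\;\Big|\;\mathcal F^i_j\Big],\qquad j\in N.
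\end{equation}
Each $x^i_j$ takes values in $[0,1]$ and has mean $1/2$.
\item[\emph{(ii)}] In equilibrium, each player $i$ has a set $\Omega$ of types of full measure such that
\begin{equation}\label{eq:IC}
L_i\big(t,(x^i_j(t))_{j\in N_i}\big)\le L_i\big(t,(x^i_j(t_j))_{j\in N_i}\big)\qquad\text{for all }t,t_j\in\Omega .
\end{equation}
Under public communication, the $t_j$ are required to be equal.
\item[\emph{(iii)}] If \eqref{eq:IC} holds for all players and all types, the communication strategies are part of an equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) After division by $1+\sigma_jn_j$, the right side of \eqref{eq:system} is a contraction in the norm $\max_j\|x^i_j\|_2$. It preserves the closed set of $[0,1]$-valued profiles with mean $1/2$. By independence, player $j$'s conditional expectation of a function of $k_i$ is its expectation given $\mathcal F^i_j$. Summing \eqref{eq:system} over $i$ and adding \eqref{eq:B} therefore gives her first-order condition. The continuation equilibrium is unique by the same contraction argument (Bhowmik et al., 2026, Theorem~4.4).

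(ii) By Fubini's theorem, there is a full-measure set $\Omega$ with the following property. When $j$ receives the message of a type $t_j\in\Omega$ from $i$, she almost surely plays $B_j+y_j+\sum_{l\ne i}x^l_j(k_l)$, where $y_j=x^i_j(t_j)$. By \eqref{eq:system}, the best reply of type $t$ of player $i$ is then $B_i+x+\sum_{l\neq i}x^l_i(k_l)$, where $x$ is the minimiser in \eqref{eq:Li}. The terms $\sum_{l\ne i}(x^l_i-k_l)$ and $\sum_{l\ne i}(x^l_i-x^l_j)$ have mean zero and do not depend on her type or messages. Her expected loss is thus $L_i(t,y)$ plus a constant, which gives \eqref{eq:IC}.

(iii) On each channel, let every unused message be read as one fixed used message. Let a player who has deviated use the best reply just computed. The calculation in (ii) then covers all deviations.
\end{proof}

A player who sends constant messages satisfies \eqref{eq:IC}, so we may study one sender at a time. As usual, we identify messages that induce the same response.

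\begin{definition}
The \emph{partition} that $i$ communicates to $j$ consists of the level sets of $x^i_j$, called \emph{cells}. We use the monotone right-continuous version of $x^i_j$ when there is one. The supremum over equilibria of the number of cells is denoted by $N_i^{\max}$ under public communication and by $N_{ij}^{\max}$ under private communication.
\end{definition}

\section{Characterisation of Equilibrium Messages}\label{sec:messages}

\subsection{Partition Equilibria under Public Communication}

\begin{theorem}\label{thm:public}
Consider public communication in any network without isolated players, with any weights $\sigma_i>0$. Let $\beta_i:=b_i-\frac1{n_i}\sum_{j\in N_i}B_j$. If $\beta_i=0$, then $N_i^{\max}=\infty$. Otherwise,
\[
N_i^{\max}=\left\lceil\frac12+\frac12\sqrt{1+\frac2{|\beta_i|}}\right\rceil-1 .
\]
\end{theorem}

\begin{proof}
Let $q$ be the posterior mean of $k_i$ given $i$'s message. Then \eqref{eq:system} is solved by $x^i_j=q$ for $j\ne i$ and $x^i_i=(k_i+\sigma_in_iq)/(1+\sigma_in_i)$. Completing the square in \eqref{eq:Li} gives
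\[
L_i(t,q,\dots,q)=\frac{\sigma_in_i}{1+\sigma_in_i}(q-t-\beta_i)^2+\text{constant}.
\]
Hence \eqref{eq:IC} is the incentive constraint of the uniform-quadratic game with bias $\beta_i$. For $\beta_i\neq0$, the equilibria of that game are finite partitions whose successive lengths differ by $4\beta_i$, and one with $R$ cells exists if and only if $2|\beta_i|R(R-1)<1$ (Crawford and Sobel, 1982, Section~4). For $\beta_i=0$, every partition into equal intervals is an equilibrium.
\end{proof}

In the complete network with unit weights, $\beta_i=\frac{n}{(n-1)(n+1)}\sum_{j\ne i}(b_i-b_j)$, and we recover Theorem~5.1 of Bhowmik et al.\ (2026).

\subsection{Partition Equilibria under Private Communication}\label{sec:private}

Fix a sender $i$, a number $\bar b$ and a vector $v\in\mathbb R^n$. Let $b_l=\bar b+\eps v_l$ for all $l$, with $\eps>0$. A nonempty set $S\subseteq N\setminus\{i\}$ is \emph{balanced} if $\sum_{l\in S}(v_i-v_l)=0$. For $v$ outside a finite union of hyperplanes, no set is balanced. For a common weight $\sigma$, write
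\[
\beta(S):=\frac{1+\sigma(n-|S|)}{1+\sigma n}\Big|\sum_{l\in S}(v_i-v_l)\Big|,\qquad \rho_k:=1-2^{-k}.
\]

\begin{theorem}\label{thm:main}
Consider private communication in the complete network with $n\ge2$ players and a common weight $\sigma>0$. Let $j\ne i$.
\begin{enumerate}
\item[\emph{(i)}] If $j$ belongs to no balanced set, then
\[
\lim_{\eps\to0}\ \eps^{\,1-2^{1-n}}N_{ij}^{\max}
=\max\ \prod_{k=1}^{n-1}\frac{\big(8\beta(S_k)\big)^{-2^{-k}}}{1-2^{-k}},
\]
where the maximum is over chains $\{j\}=S_1\subset\dots\subset S_{n-1}=N\setminus\{i\}$ with $|S_k|=k$.
\item[\emph{(ii)}] If $j$ belongs to a balanced set and $v_j\ne v_i$, then $\eps N_{ij}^{\max}$ stays between two positive constants as $\eps\to0$.
\item[\emph{(iii)}] If $v_j=v_i$, then $N_{ij}^{\max}=\infty$ for every $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $n=3$, $\sigma=1$ and generic $v$, the public and private counts are
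\[
N_1^{\max}\sim\frac{2}{\sqrt3\,|2b_1-b_2-b_3|^{1/2}},\qquad
N_{12}^{\max}\sim\frac{4}{3\sqrt3\,|b_1-b_2|^{1/2}\,|2b_1-b_2-b_3|^{1/4}} .
\]
\end{remark}

We prepare the proof with three lemmas. Relabel the sender as $0$ and the receivers as $D=\{1,\dots,d\}$, where $d=n-1$, and drop the superscript on $x_l$. Multiply types, responses and biases by $T:=1/\eps$. The sender's type $t$ is then uniform on $[0,T)$. By \eqref{eq:Bcomplete}, $B_0-B_l$ becomes
\[
\delta_l:=\frac{v_0-v_l}{1+\sigma n},
\]
which does not depend on $T$. Sums over sets are written as $\delta(S)=\sum_{l\in S}\delta_l$, and similarly for other vectors. The loss \eqref{eq:Li} becomes
\begin{equation}\label{eq:L}
L(t,y)=\min_x\Big\{(x-t-\sigma\delta(D))^2+\sigma\sum_{l\in D}(x-y_l+\delta_l)^2\Big\}.
\end{equation}
Put
\[
w_s:=\frac1{1+\sigma(d-s)},\qquad \kappa_s:=w_sw_{s-1}.
\]
Then $w_d=1$ and $w_s-w_{s-1}=\sigma\kappa_s$. Also $\beta(S)=|\delta(S)|/w_{s-1}$, where $s$ always denotes $|S|$ when a set $S$ is given. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $n,\sigma,v$ and may change from line to line.

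A \emph{solution} is a list of nondecreasing right-continuous functions $x_0,\dots,x_d:[0,T)\to[0,T]$ such that
\begin{itemize}
\item[(P1)] $t=x_0(t)+\sigma\sum_{l\in D}(x_0(t)-x_l(t))$ for all $t$;
\item[(P2)] $x_l=\E[x_0\mid x_l]$ for all $l\in D$;
\item[(P3)] for all $t$, the vector $\mathbf x(t):=(x_l(t))_{l\in D}$ minimises $L(t,\cdot)$ over $\prod_{l\in D}Y_l$, where $Y_l$ is the range of $x_l$.
\end{itemize}
Define $F_l(t):=\int_0^t(x_0-x_l)$.

\begin{lemma}\label{lem:structure}
Every equilibrium induces a solution, up to null sets. Every solution in which the receivers have finitely many cells is induced by an equilibrium. In any solution:
\begin{enumerate}
\item[\emph{(a)}] $x_0(t')-x_0(t)\ge w_0(t'-t)$ for $t'\ge t$;
\item[\emph{(b)}] $F_l\le0$, with equality at the endpoints of every cell of $l$;
\item[\emph{(c)}] for almost every $t$, $x_l(t)$ lies weakly between two values that $x_0$ takes on the cell of $l$ containing $t$;
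\item[\emph{(d)}] if $\delta_l\ne0$, distinct values of $x_l$ differ by at least $2|\delta_l|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding $\sigma x_l$ to both sides of \eqref{eq:system} gives
\[
(1+\sigma n)x_l=\E\Big[t+\sigma\sum_{m=0}^dx_m\;\Big|\;\mathcal F_l\Big],\qquad l=0,\dots,d.
\]
For $l=0$ this is (P1). Given (P1), the other equations say that $x_l=\E[x_0\mid\mathcal F_l]$, which implies (P2). Conversely, suppose that the sender reports $x_l(t)/T$ to each $l$. Then (P1) and (P2) give \eqref{eq:system}, and (P3) gives \eqref{eq:IC}. The highest type can be assigned to the last cell by continuity.

To prove monotonicity, take an equilibrium and shrink $\Omega$ so that (P1) holds on it. For $t\in\Omega$, the pair $(x_0(t),\mathbf x(t))$ minimises the expression in \eqref{eq:L} jointly over $x\in\mathbb R$ and $y\in\prod_lx_l(\Omega)$. The type interacts with the choice only through the term $-2xt$, so $x_0$ is nondecreasing on $\Omega$. Moreover, $x_l(t)$ is a point of $x_l(\Omega)$ nearest to $x_0(t)+\delta_l$. If $x_0(t)=x_0(t')$, then $(x_0(t'),\mathbf x(t'))$ is also optimal for $t$, and the first-order condition in $x$ gives $t=t'$. Thus $x_0$ is strictly increasing, and the nearest points $x_l$ are nondecreasing. Taking right limits along $\Omega$ yields a solution.

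Part (a) follows from $x_0=w_0(t+\sigma\sum_lx_l)$. If $t$ is an endpoint of a cell, then $[0,t)$ is, up to one point, a union of cells, so $F_l(t)=0$ by (P2). This includes cells that are single points. Within a cell, $F_l$ is convex, which proves (b). On a cell of positive length, $x_l$ is the average of $x_0$. On the union of the remaining cells $F_l$ vanishes, so $x_0=x_l$ almost everywhere there. This proves (c).

For (d), suppose $\delta_l>0$; the other case is symmetric. Let $y=x_l(t)$, with $t$ as in (c). Then $y$ is a point of $Y_l$ nearest to some number that is at least $y+\delta_l$. Hence $Y_l$ does not meet $(y,y+2\delta_l)$. The values taken at such $t$ are therefore at least $2\delta_l$ apart and finite in number. By right-continuity, there are no other values.
\end{proof}

For $S\subseteq D$, an open interval $W\subseteq(0,T)$ is an \emph{$S$-window} if $x_l$ is constant on $W$ for every $l\in D\setminus S$. Let $e_l:=x_0-x_l+\delta_l$ be the expected gap between the actions of the sender and receiver $l$. Define
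\[
H_S:=\sum_{l\in S}e_l^2+\sigma w_s\,e(S)^2,\qquad \Phi_S:=H_S-2w_s\sum_{l\in S}F_l .
\]
By Lemma~\ref{lem:structure}(b), $\Phi_S\ge H_S\ge0$. For $l\in S$, expanding the square shows that
\begin{equation}\label{eq:peel}
H_S=H_{S\setminus l}+\kappa_s\,z_{S,l}^2,\qquad\text{where }z_{S,l}:=\frac{e_l}{w_{s-1}}+\sigma e(S\setminus l).
\end{equation}
Condition (P1) alone implies that
\begin{equation}\label{eq:window}
\frac{x_0}{w_s}+\sigma e(S)-t\quad\text{is constant on every $S$-window.}
\end{equation}
Applying this to $S\setminus l$, we see that
\begin{equation}\label{eq:z}
z_{S,l}-t\quad\text{is constant on every $(S\setminus l)$-window.}
\end{equation}

The next lemma takes the place of the Crawford--Sobel difference equation.

\begin{lemma}\label{lem:affine}
On an $S$-window of a solution, $H_S$ is Lipschitz and $\Phi_S$ is affine with slope $2w_s\delta(S)$.
\end{lemma}

\begin{proof}
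Since $F_l'=e_l-\delta_l$ almost everywhere, it suffices to show that $H_S$ is Lipschitz with $H_S'=2w_se(S)$ almost everywhere. By (P1) and (P3),
\[
\sigma H_D(t)=L(t,\mathbf x(t))=\min_{y\in\prod Y_l}L(t,y).
\]
This is a minimum of uniformly Lipschitz smooth functions of $t$. It is therefore Lipschitz, and its derivative, where it exists, is $\partial_tL(t,\mathbf x(t))=2\sigma e(D)$. This proves the claim for $S=D$.

Suppose that the claim holds for $S$, and let $l\in S$. An $(S\setminus l)$-window is also an $S$-window. By \eqref{eq:peel} and \eqref{eq:z}, $H_{S\setminus l}$ is Lipschitz there, and
\[
H_{S\setminus l}'=2w_se(S)-2\kappa_sz_{S,l}=2(w_s-\sigma\kappa_s)\,e(S\setminus l)=2w_{s-1}\,e(S\setminus l).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\delta(S)\neq0$. Every $S$-window $W$ can be cut at finitely many points into $R$ open intervals, on each of which $x_l$ is constant for some $l\in S$, with
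\[
R\le C\Big(1+\frac{|W|}{\sqrt{\sup_W\Phi_S}}\Big).
\]
In particular, $R\le C(1+|W|)^{1/2}$.
\end{lemma}

\begin{proof}
Choose $m\in S$ with $\delta_m\ne0$. By Lemma~\ref{lem:structure}(d), $x_m$ is a step function. Write $W=(\tau_0,\omega)$, and define
\[
\tau_{r+1}:=\sup\{t\in(\tau_r,\omega]:\ x_l\text{ is constant on }(\tau_r,t)\text{ for some }l\in S\}.
\]
If $\tau_{r+1}<\omega$, then $(\tau_r,\tau_{r+1}]$ contains a jump of $x_m$. The sequence therefore stops at some $\tau_R=\omega$. Since $S$ is finite, some $x_l$ with $l\in S$ is constant on each $(\tau_r,\tau_{r+1})$. It remains to bound $R$. Put $\phi:=\sqrt{1+\Phi_S}$.

Take four consecutive points $\tau_{r-1},\dots,\tau_{r+2}$ in $W$, and let $\xi:=x_0(\tau_{r+2})-x_0(\tau_{r-1})$. These points enclose three jumps of $x_m$, and hence two whole cells of $m$. The averages of $x_0$ over these cells differ by at least $2|\delta_m|$, so $\xi\ge c$.

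Now let $t\in(\tau_r,\tau_{r+1})$ and $l\in S$. By the definitions of $\tau_r$ and $\tau_{r+2}$, the cell of $l$ containing $t$ lies in $[\tau_{r-1},\tau_{r+2}]$. By Lemma~\ref{lem:structure}(a)--(c), this cell has length at most $\xi/w_0$, and for almost every such $t$,
\[
|x_0(t)-x_l(t)|\le\xi,\qquad |F_l(t)|\le\xi^2/w_0 .
\]
Since $\xi\ge c$, we obtain
\begin{equation}\label{eq:rise}
x_0(\tau_{r+2})-x_0(\tau_{r-1})\ge c\,\phi(t)\qquad\text{for some }t\in(\tau_r,\tau_{r+1}).
\end{equation}

Extend $\phi$ from $W$ to $\tau_0$ by continuity. For $t\in[\tau_0,\omega)$, let $I_t:=[t,t+\phi(t)]\cap W$. By Lemma~\ref{lem:affine}, $\phi^2$ varies by at most $C\phi(t)$ on $I_t$. Since $\phi\ge1$, this gives $c\phi(t)\le\phi\le C\phi(t)$ on $I_t$. Also $|e(S)|\le C\phi$, so by \eqref{eq:window} the function $x_0$ rises by at most $C\phi(t)$ on $I_t$. By \eqref{eq:rise}, $I_t$ therefore contains at most $C$ of the points $\tau_r$.

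Cover $W$ from left to right by consecutive intervals $I_t$. Each of them except the last satisfies $\int_{I_t}\phi^{-1}\ge c$. Hence $R\le C(1+\int_W\Phi_S^{-1/2})$. Because $\Phi_S$ is affine and nonnegative, this integral is at most $2|W|/\sqrt{\sup_W\Phi_S}$. The last claim follows from $\sup_W\Phi_S\ge2w_s|\delta(S)|\,|W|$.
\end{proof}

We will also use the following consequence of concavity. If an interval of length $\ell$ is cut into $R\le C(1+\ell)^{1/2}$ pieces of lengths $\ell_r$, then for $k\ge0$,
\begin{equation}\label{eq:jensen}
\sum_{r=1}^R(1+\ell_r)^{\rho_k}\le R^{1-\rho_k}(R+\ell)^{\rho_k}\le C(1+\ell)^{\rho_{k+1}}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (iii) and the lower bounds in (i) and (ii) follow from Proposition~\ref{prop:nested} in the Appendix and Lemma~\ref{lem:structure}. Lemma~\ref{lem:structure}(d) gives $N^{\max}_{ij}\le1+T/(2|\delta_j|)$, which completes (ii). It remains to prove the upper bound in (i).

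In that case, $\delta(S)\neq0$ for every $S\ni j$. For such $S$, let $\nu_S(\ell)$ be the supremum of the number of jumps of $x_j$ in an $S$-window of length at most $\ell$, taken over all $T$ and all solutions. Define
\[
A_{\{j\}}:=(2\beta(\{j\}))^{-1/2},\qquad
A_S:=\frac{(8\beta(S))^{-2^{-s}}}{\rho_s}\max_{l\in S\setminus j}A_{S\setminus l}\quad(s\ge2).
\]
Then $A_D$ is the constant in the theorem. It suffices to prove, by induction on $s$, that
\begin{equation}\label{eq:claim}
\nu_S(\ell)\le C(1+\ell)^{\rho_s}\qquad\text{and}\qquad\limsup_{\ell\to\infty}\ \ell^{-\rho_s}\nu_S(\ell)\le A_S .
\end{equation}

\medskip\noindent\textit{One active receiver.}
Let $S=\{j\}$ and $\gamma:=\delta_j/w_0$, so that $|\gamma|=\beta(S)$. On a cell inside the window, $z_{S,j}$ has slope one and mean $\gamma$. Consider two adjacent such cells, of lengths $\lambda_-$ and $\lambda_+$. Continuity of $H_S=\kappa_1z_{S,j}^2$ gives $(\gamma+\lambda_-/2)^2=(\gamma-\lambda_+/2)^2$, that is, $\lambda_+-\lambda_-=4\gamma$. Thus $m$ consecutive cells have total length at least $2\beta(S)m(m-1)$. It follows that $\nu_S(\ell)\le2+\sqrt{\ell/(2\beta(S))}$, which gives \eqref{eq:claim}.

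\medskip
Now let $s\ge2$, and let $W$ be an $S$-window of length $\ell$. Cut it into $R\le C(1+\ell)^{1/2}$ pieces $W_r$ by Lemma~\ref{lem:cut}. Each piece either contains no jump of $x_j$ or is an $(S\setminus l)$-window for some $l\in S\setminus j$. The induction hypothesis and \eqref{eq:jensen} give the first inequality in \eqref{eq:claim}. For the second, fix a small $\eta>0$.

\medskip\noindent\textit{Lengths of regular cells.}
Let $l\in S\setminus j$. Let $I\subseteq W$ be the interior of a whole cell of $l$, with length $\lambda>0$. Call $(l,I)$ \emph{regular} if $\Phi_{S\setminus l}\le\eta^2\lambda^2$ on $I$. Since $\Phi_{S\setminus l}$ is nonnegative and has a fixed nonzero slope on $I$, regularity implies $\lambda\ge c/\eta^2$.

On a regular cell, $e_l$ has mean $\delta_l$ and $|e(S\setminus l)|\le C\eta\lambda$. Hence $z_{S,l}$ has mean $O(\eta\lambda)$. By \eqref{eq:z}, its limits at the two ends of $I$ are $\pm\lambda/2+O(\eta\lambda)$. By \eqref{eq:peel} and regularity,
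\[
\Phi_S=\kappa_sz_{S,l}^2-2w_sF_l+O(\eta^2\lambda^2)\qquad\text{on }I.
\]
Since $F_l$ vanishes at both ends and $\Phi_S$ is affine, we conclude that
\begin{equation}\label{eq:regular}
\Phi_S=\tfrac14\kappa_s\lambda^2\,(1+O(\eta))\qquad\text{throughout }I.
\end{equation}
Let $\zeta(t)$ be the distance from $t$ to the end of $W$ at which $\Phi_S$ is smaller. By Lemma~\ref{lem:affine}, $\Phi_S(t)\ge2w_s|\delta(S)|\zeta(t)=2\kappa_s\beta(S)\zeta(t)$. Therefore
\begin{equation}\label{eq:length}
\lambda^2\ge(1-C\eta)\,8\beta(S)\,\zeta(t)\qquad\text{for all }t\in I.
\end{equation}

\medskip\noindent\textit{Jumps in regular cells.}
For small $\eta$, regular cells are pairwise disjoint. Indeed, suppose that $(l,I)$ and $(l',I')$ are regular, with $l\ne l'$, $|I|\ge|I'|$ and $t\in I\cap I'$. Each $\Phi_{S'}$ is within constant factors of $\sum_{m\in S'}(e_m^2-F_m)$, a sum of nonnegative terms. Hence
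\[
\Phi_S(t)\le C\big(\Phi_{S\setminus l}(t)+\Phi_{S\setminus l'}(t)\big)\le C\eta^2|I|^2,
\]
which contradicts \eqref{eq:regular}.

Write $o_\eta(1)$ for a term that tends to zero with $\eta$, uniformly over solutions and windows. A regular cell has length $\lambda\ge c/\eta^2$. By the induction hypothesis and \eqref{eq:length}, the number of jumps of $x_j$ in it is at most
\[
(A_{S\setminus l}+o_\eta(1))\,\lambda^{\rho_{s-1}}
\le(A_{S\setminus l}+o_\eta(1))\int_I\big(8\beta(S)\zeta(t)\big)^{-2^{-s}}dt,
\]
where we used $\lambda^{\rho_{s-1}}=\int_I(\lambda^2)^{-2^{-s}}dt$. By disjointness, the regular cells together contain at most $(A_S+o_\eta(1))\,\ell^{\rho_s}$ jumps.

\medskip\noindent\textit{The remaining jumps.}
At most $R\le C(1+\ell)^{\rho_{s-1}}$ jumps lie between the pieces. A piece $W_r$ that contains a jump lies in the interior $I$ of a cell of some $l\in S\setminus j$. If $(l,I)$ is regular, its jumps have been counted. Two cases remain.

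First, suppose $I\not\subseteq W$. There are at most $2s$ such pairs $(l,I)$, and each $I\cap W$ is an $(S\setminus l)$-window. Together they contain at most $C(1+\ell)^{\rho_{s-1}}$ jumps.

Second, suppose $I\subseteq W$ and $\sup_I\Phi_{S\setminus l}>\eta^2|I|^2$. Lemma~\ref{lem:cut}, applied to $S\setminus l$, cuts $I$ into at most $C/\eta$ intervals. Each of them either has $x_j$ constant or is a window for a set of size $s-2$ containing $j$. Hence $W_r$ contains at most $(C/\eta)(1+|W_r|)^{\rho_{s-2}}$ jumps. By \eqref{eq:jensen}, all such pieces together contain at most $(C/\eta)(1+\ell)^{\rho_{s-1}}$.

Collecting terms gives
\[
\nu_S(\ell)\le(A_S+o_\eta(1))\,\ell^{\rho_s}+(C/\eta)(1+\ell)^{\rho_{s-1}}.
\]
Letting $\ell\to\infty$ and then $\eta\to0$ proves \eqref{eq:claim}.
\end{proof}

The lower bound carries over to cliques in regular networks.

\begin{corollary}
Consider private communication in a regular network with a common weight $\sigma$, and let $b_l=\bar b+\eps v_l$. If $i$ and $j$ are distinct members of a clique of size $m$, then $\liminf_{\eps\to0}\eps^{\,1-2^{1-m}}N_{ij}^{\max}>0$.
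\end{corollary}

\begin{proof}
All members of the clique have the same number $r$ of neighbours outside it. Let $i$ send constant messages outside the clique, so that $x^i_l=1/2$ there. Put $\sigma':=\sigma/(1+\sigma r)$ and $t':=(t+\sigma r/2)/(1+\sigma r)$. After division by $1+\sigma r$, the system \eqref{eq:system} on the clique is that of a complete network with $m$ players, weight $\sigma'$ and uniform type $t'$. After the same division, and up to a function of $t$ alone, \eqref{eq:Li} is the loss \eqref{eq:L} of that network with $B_i-B_l$ in place of $\delta_l$. These differences are proportional to $\eps$, and each case of Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{The Distribution of Information among Receivers}

A partition can have many cells and still be imprecise. We therefore also consider the residual variance $V_l:=\E[\operatorname{Var}(k_i\mid x^i_l)]$ left by receiver $l$'s partition, in the original units. Order these variances as $V_{(1)}\ge\dots\ge V_{(n-1)}$.

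\begin{theorem}\label{thm:ladder}
In the setting of Theorem~\ref{thm:main}, suppose that no set is balanced. There are $c,C>0$ such that the following statements hold for all small $\eps$.
\begin{enumerate}
\item[\emph{(i)}] In every equilibrium, $V_{(k)}\ge c\,\eps^{2-2^{1-k}}$ for $k=1,\dots,n-1$.
\item[\emph{(ii)}] For every ordering $l_1,\dots,l_{n-1}$ of the receivers, there is an equilibrium in which, for every $k$, all cells of $l_k$ have length at most $C\eps^{1-2^{-k}}$. In particular, $V_{l_k}\le C^2\eps^{2-2^{1-k}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:cut} applies to every nonempty $S$. By induction on $k\le s$, using \eqref{eq:jensen}, an $S$-window of length $\ell$ can be cut into at most $C(1+\ell)^{\rho_k}$ intervals, on each of which $k$ members of $S$ have constant responses. Take $S=D$ and return to the original units. Then $(0,1)$ is cut into $R\le C\eps^{-\rho_k}$ intervals, of lengths $\ell_r$. Each of them lies within a cell of one of the $n-k$ best informed receivers. Since $12V_l$ is the sum of the cubes of $l$'s cell lengths,
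\[
12(n-k)V_{(k)}\ge12\sum_{m\ge k}V_{(m)}\ge\sum_r\ell_r^3\ge R^{-2}\ge c\,\eps^{2\rho_k}.
\]

(ii) Apply Proposition~\ref{prop:nested}(iii), with $l_k$ labelled as receiver $n-k$.
\end{proof}

\begin{remark}
Under the same assumptions, the finest public equilibrium leaves every receiver with a variance of order $\eps$. Private messages can keep this order for one receiver while strictly improving it for all the others. No private equilibrium improves the order for everyone.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Among three or more players who all coordinate with one another and whose biases are close, private messages generically support much finer communication than public ones. The gain is necessarily unequal, because the cutoffs of less informed receivers are what allow the others to be told more.

Our proofs use uniform types and pure strategies. The upper bounds for private messages also use completeness of the network and a common coordination weight, which make each receiver's response her expectation of the sender's. We have not determined the constant in Theorem~\ref{thm:main}(ii) or the private count in incomplete networks.

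\section{Appendix}

\noindent\textbf{Construction of Nested Partition Equilibria}

\medskip
We keep the scaling and notation of Section~\ref{sec:private}. Label the receivers in any order, and put $S_k:=\{1,\dots,k\}$. When every $\delta(S_k)$, $1\le k\le d$, is nonzero, put $A_0:=1$ and $A_k:=A_{k-1}(8\beta(S_k))^{-2^{-k}}/\rho_k$. In all the solutions below, the receivers have finitely many cells.

\begin{proposition}\label{prop:nested}
The following statements hold.
\begin{enumerate}
\item[\emph{(i)}] Suppose $\delta(S_s)=0$ for some $s\ge1$. There is $\lambda_0\ge0$, independent of $T$ and equal to zero if $s=1$, such that for every positive integer $R$ with $T/R\ge\lambda_0$, some solution gives $R$ cells to each member of $S_s$.
\item[\emph{(ii)}] Suppose $\delta(S_k)\ne0$ for $k=1,\dots,d$. As $T\to\infty$, there are solutions in which receiver $1$ has at least $(A_d-o(1))T^{\rho_d}$ cells.
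\item[\emph{(iii)}] Under the assumption of \emph{(ii)}, for all large $T$ there is a solution in which, for each $m$, every cell of receiver $m$ has length at most $CT^{1-\rho_{n-m}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first find conditions under which nested partitions form a solution, and then build partitions that meet them.

\medskip\noindent\textit{1. Responses to nested partitions.}

Let $P_1,\dots,P_d$ be finite partitions of $[0,T)$ into half-open intervals, with $P_k$ refining $P_{k+1}$. Let $q_k(t)$ be the midpoint of the $P_k$-cell containing $t$, and let $q_0(t):=t$. For $l=0,\dots,d$, define
\begin{equation}\label{eq:nested}
x_l:=q_d+\sum_{m=l}^{d-1}w_m(q_m-q_{m+1})=w_lq_l+\sum_{m=l+1}^d(w_m-w_{m-1})q_m .
\end{equation}
The second expression is a convex combination. It shows that $x_l$ is nondecreasing and that, for $l\ge1$, its level sets are the cells of $P_l$. The first expression gives
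\begin{equation}\label{eq:gap}
e_l=\delta_l+\sum_{m<l}w_m(q_m-q_{m+1}).
\end{equation}
The sum has mean zero on every $P_l$-cell, which proves (P2). Condition (P1) follows from $w_m(1+\sigma(d-m))=1$.

The interior of a $P_k$-cell is an $S_{k-1}$-window. On it, $z_{S_k,k}$ has slope one by \eqref{eq:z}, and it has mean $\gamma_k:=\delta_k/w_{k-1}+\sigma\delta(S_{k-1})$. Hence \eqref{eq:peel} gives
\begin{equation}\label{eq:Hk}
H_k:=H_{S_k}=\sum_{m=1}^k\kappa_m(t-q_m+\gamma_m)^2 .
\end{equation}
Since $\kappa_m\gamma_m=w_m\delta(S_m)-w_{m-1}\delta(S_{m-1})$, we also have
\begin{equation}\label{eq:telescope}
\sum_{m=1}^k\kappa_m\gamma_m=w_k\delta(S_k).
\end{equation}

\medskip\noindent\textit{2. Deviations.}

Let $p$ be a cutoff of $P_1$. Its \emph{level} is the largest $k$ such that $p$ is a cutoff of $P_k$. Exactly the responses of the receivers in $S_k$ jump at $p$. Let $J_l>0$ be these jumps, and let a bar denote the average of the left and right limits at $p$. For $Z\subseteq S_k$, let $y^Z$ be obtained from $\mathbf x(p-)$ by raising each coordinate $l\in Z$ by $J_l$.

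The function $L$ is quadratic, with
\begin{equation}\label{eq:gradient}
\frac{\partial L}{\partial y_l}=-2\sigma\Big(w_0\Big(t+\sigma\sum_my_m\Big)-y_l+\delta_l\Big).
\end{equation}
Evaluating this gradient midway between $y^\emptyset$ and $y^Z$ gives
\[
\frac{L(p,y^Z)-L(p,y^\emptyset)}{\sigma}=\Gamma(Z):=\sigma w_0\,J(Z)\,J(S_k\setminus Z)-2\sum_{l\in Z}J_l\bar e_l .
\]
In particular, $\Gamma(S_k)$ is the jump of $H_d$ at $p$. We claim that (P3) holds if, at every cutoff,
\begin{equation}\label{eq:local}
\Gamma(S_k)=0\qquad\text{and}\qquad\Gamma(Z)\ge0\ \text{ for all }Z\subseteq S_k.
\end{equation}

By \eqref{eq:gradient}, all cross partial derivatives of $L$ are negative. Thus $L_t:=L(t,\cdot)$ is submodular, and the change in loss from raising $y$ is nonincreasing in $t$. Let $y^1\le\dots\le y^M$ be the successive values of $\mathbf x$, and let $p_m$ be the cutoff between $y^m$ and $y^{m+1}$. Suppose $\mathbf x(t)=y^r$, and take $y\in\prod_lY_l$ with $y\ge y^r$. By submodularity,
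\begin{align*}
L_t(y)-L_t(y^r)&=\sum_{m=r}^{M-1}\big[L_t(y\wedge y^{m+1})-L_t(y\wedge y^m)\big]\\
&\ge\sum_{m=r}^{M-1}\big[L_t\big((y\wedge y^{m+1})\vee y^m\big)-L_t(y^m)\big].
\end{align*}
The vector $(y\wedge y^{m+1})\vee y^m$ is one of the vectors $y^Z$ at $p_m$. Since $t\le p_m$, each term in the last sum is at least its value at $p_m$, which is nonnegative by \eqref{eq:local}. The case $y\le y^r$ is symmetric, because \eqref{eq:local} also makes $y^{S_k}$ a minimiser among the $y^Z$. For general $y$,
\[
L_t(y)+L_t(y^r)\ge L_t(y\vee y^r)+L_t(y\wedge y^r)\ge2L_t(y^r).
\]
This proves the claim.

\medskip\noindent\textit{3. Proof of (i).}

Let $P_1=\dots=P_s$ consist of $R$ cells of length $\lambda=T/R$, and let the other partitions be trivial. At each cutoff, $J_l=w_s\lambda$ and $\bar e_l=\delta_l$ for $l\in S_s$. Hence
\[
\Gamma(Z)=w_s\lambda\big[\sigma w_0w_s\lambda\,|Z|(s-|Z|)-2\delta(Z)\big].
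\]
This vanishes for $Z=\emptyset$ and $Z=S_s$, which are the only cases if $s=1$. It is nonnegative for all other $Z$ once $\lambda$ exceeds a constant.

\medskip\noindent\textit{4. Blocks.}

From now on, every $\delta(S_k)$ is nonzero. Fix a large integer $K>2\max_k|\gamma_k|$. In Steps~4--7, the constants $c$, $C$ and those in $O(\cdot)$ do not depend on $K$.

For $1\le k\le d+1$, a \emph{$k$-block} is an interval $I$ with nested finite partitions $P_1,\dots,P_k=\{I\}$ such that:
\begin{itemize}
\item every $P_1$-cell has length at least $K$;
\item for $2\le m\le k$, every $P_m$-cell contains at least $K$ cells of $P_{m-1}$, called its \emph{children};
\item the function $H_{k-1}$ given by the sum in \eqref{eq:Hk} is continuous on $I$, where $H_0=0$.
\end{itemize}
A translate of a block is a block, and the children of a $k$-block are $(k-1)$-blocks.

Let $k\le d$. For a $k$-block of length $\lambda$, let $h^-$ and $h^+$ be the limits of $H_k$ at its left and right ends. Each $t-q_m$ has mean zero on the block. Integrating $H_k'$ and using \eqref{eq:telescope} therefore gives
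\begin{equation}\label{eq:drift}
h^+-h^-=2w_k\delta(S_k)\lambda .
\end{equation}
We claim that
\begin{equation}\label{eq:ends}
h^\pm=\tfrac14\kappa_k\lambda^2\,(1+O(1/K)),
\end{equation}
and that, for $k\ge2$, the first and last children have length $O(\lambda/K)$.

For $k=1$, this follows from $h^\pm=\kappa_1(\lambda/2\pm\gamma_1)^2$ and $\lambda\ge K$. For $k\ge2$, continuity of $H_{k-1}$ makes $h^+$ of each child equal to $h^-$ of the next. By induction, the lengths of adjacent children have ratio $1+O(1/K)$. The first $K$ children therefore have lengths within a constant factor of one another, so the first has length $O(\lambda/K)$. The same holds for the last. Thus $H_{k-1}=O(\lambda^2/K^2)$ at both ends, and adding $\kappa_k(\lambda/2\pm\gamma_k)^2$ gives \eqref{eq:ends}.

\medskip\noindent\textit{5. A $(d+1)$-block on $[0,T)$ defines a solution.}

Let $p$ be a cutoff of level $k$. Since $H_d$ is continuous, $\Gamma(S_k)=0$, and $H_k$ is continuous at $p$ as well. Let $\lambda$ be the length of the $P_k$-cell to the left of $p$. By Step~4, the $P_k$-cell to its right has length $\lambda(1+O(1/K))$, and the adjacent cells of lower levels have length $O(\lambda/K)$. Hence $\bar q_m-p=O(\lambda/K)$ for all $m\le k$.

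Since $\lambda\ge K$, equation \eqref{eq:gap} gives $\bar e_l=O(\lambda/K)$ for $l\in S_k$. By \eqref{eq:nested}, $c\lambda\le J_l\le C\lambda$ for these $l$. For nonempty $Z\subsetneq S_k$, it follows that $\Gamma(Z)\ge c\lambda^2-C\lambda^2/K$. This is positive for large $K$, so \eqref{eq:local} holds.

\medskip\noindent\textit{6. Joining and stretching blocks.}

A \emph{$k$-family with threshold $\ell$} consists of one $k$-block of each length $\lambda\ge\ell$, subject to two conditions. All its members have the same number of $P_1$-cells, called its \emph{size}. The limits of $H_{k-1}$ at the two ends are continuous and nondecreasing in $\lambda$. For $k\le d$, it follows from $\lambda\ge K>2|\gamma_k|$ that $h^-$ and $h^+$ are continuous, strictly increasing and unbounded in $\lambda$. A threshold can always be raised by discarding members.

Take $R\ge K$ $k$-families, and one member of each, such that $h^+$ of each member equals $h^-$ of the next. Placed side by side, these members form a $(k+1)$-block. Now increase the length of the first member, and choose the others successively from their families so that the end values still match. Every length is a continuous, strictly increasing and unbounded function of the first. So are the total length and the two outer values of $H_k$. We obtain a $(k+1)$-family. Its threshold is the original total length, and its size is the sum of the $R$ sizes.

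\medskip\noindent\textit{7. Proof of (ii).}

We prove the following by induction on $k=0,\dots,d$. For all sufficiently large $\ell$, depending on $K$, there is a $(k+1)$-family with threshold $\ell$ and size at least $(1-C/K)A_k\ell^{\rho_k}$. For $k=0$, undivided intervals form such a family.

Let $k\ge1$ and $\beta:=\beta(S_k)$. Suppose $\delta(S_k)>0$; otherwise, carry out the same construction from right to left. Choose a large number $h_0$, independent of $\ell$. Given $h_{r-1}\ge h_0$, put $\mu_r:=2\sqrt{h_{r-1}/\kappa_k}$. By the induction hypothesis, choose a $k$-family with threshold $(1-C_0/K)\mu_r$. By \eqref{eq:ends}, the constant $C_0$ can be chosen so that its shortest member has $h^-\le h_{r-1}$. Some member therefore has $h^-=h_{r-1}$ exactly. Let $\lambda_r$ be its length and $h_r$ its value of $h^+$. By \eqref{eq:ends}, $\lambda_r=\mu_r(1+O(1/K))$.

Put $t_r:=\lambda_1+\dots+\lambda_r$ and $t_0:=0$. By \eqref{eq:drift}, $h_r=h_0+2\kappa_k\beta t_r$, so
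\[
\mu_r^2=\mu_1^2+8\beta t_{r-1}.
\]
Let $R$ be the largest index with $t_R\le\ell$. For large $\ell$, we have $t_R=\ell-O(\sqrt\ell)$ and $R\ge K$. Step~6 gives a $(k+1)$-family whose threshold we raise to $\ell$. Its size is at least
\[
(1-C/K)A_{k-1}\sum_{r=1}^R\lambda_r(\mu_r^2)^{-2^{-k}}
\ge(1-C/K)A_{k-1}\int_0^{t_R}(\mu_1^2+8\beta t)^{-2^{-k}}dt,
\]
because the integrand is decreasing. As $\ell\to\infty$, the integral is asymptotic to $(8\beta)^{-2^{-k}}\ell^{\rho_k}/\rho_k$. This completes the induction.

Take $k=d$ and $\ell=T$, and apply Step~5 to the member of length $T$. Since $K$ can be arbitrarily large, (ii) follows.

\medskip\noindent\textit{8. Proof of (iii).}

Keep $K$ fixed. We prove the following by induction on $k=0,\dots,d$. For all large $\ell$, there is a $(k+1)$-family with threshold $\ell$ such that, in its member of length $\lambda$, every $P_m$-cell has length at most $C\lambda\ell^{-\rho_{k+1-m}}$, for $1\le m\le k+1$. This is immediate for $k=0$, and the bound always holds for $m=k+1$.

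For $k\ge1$, again assume $\delta(S_k)>0$. Take such a $k$-family with threshold $\sqrt\ell$. Start with its shortest member. Append members of the same family with matching end values for as long as the total length stays at most $\ell$. Matching members exist because the end values increase, by \eqref{eq:drift}. All these values are $O(\ell)$, so by \eqref{eq:ends} we use $R\ge c\sqrt\ell$ members. Step~6 gives a $(k+1)$-family with threshold $\ell$.

In its member of length $\lambda\ge\ell$, some child has length at most $\lambda/R$. By \eqref{eq:drift} and \eqref{eq:ends}, the end values of all children are then at most $C(\lambda/R)^2+C\lambda\le C\lambda^2/\ell$. Hence every child has length at most $C\lambda\ell^{-1/2}$. For $m\le k$, its $P_m$-cells have length at most
\[
C\lambda\,\ell^{-1/2}\,\ell^{-\rho_{k-m}/2}=C\lambda\,\ell^{-\rho_{k+1-m}}.
\]
This completes the induction. Taking $k=d$ and $\lambda=\ell=T$, and applying Step~5, proves (iii).
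\end{proof}

\begin{thebibliography}{99}

\bibitem{BGKS}
\textbf{Bhowmik, A.}, \textbf{Ghosh, S. P.}, \textbf{Kundu, I.}, \& \textbf{Saha, S.} (2026). Who says what: Strategic communication in networks. arXiv:2610.40230.

\bibitem{CS}
\textbf{Crawford, V. P.}, \& \textbf{Sobel, J.} (1982). Strategic information transmission. \textit{Econometrica, 50}(6), 1431--1451.

\bibitem{Dilme}
\textbf{Dilm\'e, F.} (2022). Strategic communication with a small conflict of interest. ECONtribute Discussion Paper No.~148.

\bibitem{FG}
\textbf{Farrell, J.}, \& \textbf{Gibbons, R.} (1989). Cheap talk with two audiences. \textit{American Economic Review, 79}(5), 1214--1223.

\bibitem{GP}
\textbf{Goltsman, M.}, \& \textbf{Pavlov, G.} (2011). How to talk to multiple audiences. \textit{Games and Economic Behavior, 72}(1), 100--122.

\bibitem{HK}
\textbf{Hagenbach, J.}, \& \textbf{Koessler, F.} (2010). Strategic communication networks. \textit{Review of Economic Studies, 77}(3), 1072--1099.

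\bibitem{Munif}
\textbf{Munif, H.}, \textbf{Couthures, A.}, \textbf{Varma, V. S.}, \textbf{Lasaulce, S.}, \& \textbf{Ba\c{s}ar, T.} (2026). Network-induced strategic communication in opinion dynamics. arXiv:2607.16036.

\bibitem{Pin}
\textbf{Pin, P.} (2026). Truthful communication and exclusive information clubs. arXiv:2605.02776.

\end{thebibliography}
\end{document}
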